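# Sharp approximate solvability conditions for inertial-type algorithms for the split general system of generalized equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Jolaoso, Nandal and Chugh proposed an inertial Mann-type algorithm and an inertial shrinking projection algorithm for a split general system of generalized equilibrium problem joined to a fixed point problem. Their analysis needs a solution to exist. We determine how far this requirement can be relaxed, assuming a strictly pseudocontractive mapping that preserves the constraint set, a constant relaxation parameter and summable inertial terms. Suppose that, for large $R$, some point of the constraint set has norm at most $R$ and residual at most $\phi(R)$, where $\phi>0$ decreases to zero. The shrinking algorithm drives the residual to zero on all such problems, in all Hilbert spaces, if and only if $R\phi(R)\to0$. For the Mann-type algorithm the exact condition is a strictly stronger integral test. For $\phi(R)=R^{-1}\log^{-p}(eR)$, the two conditions are $p>0$ and $p>2$. If $\liminf R\phi(R)>0$, no deterministic method based on operator evaluations can guarantee a small residual on this class.

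*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C33.

*Keywords.* Split equilibrium problem, approximate solvability, shrinking projection method, inertial algorithm, lower bound.

## 1. Introduction

Equilibrium problems, in the form studied by Blum and Oettli [1], contain variational inequalities and convex minimization. Ceng and Yao [2] coupled two generalized equilibrium problems into a system, and Moudafi [3] linked problems in two spaces through a linear operator. In 2024, Gupta, Jolaoso, Nandal and Chugh [4] combined these constructions.

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $B:H_1\to H_2$ be bounded and linear. The problem of [4] is to find $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
F_1(x^*,x)+\langle f_1(y^*),x-x^*\rangle+\frac1{r_1}\langle x^*-y^*,x-x^*\rangle\ge0&\text{for all }x\in C,\\
F_2(y^*,y)+\langle f_2(x^*),y-y^*\rangle+\frac1{r_2}\langle y^*-x^*,y-y^*\rangle\ge0&\text{for all }y\in C,
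\end{cases}
$$

such that $(Bx^*,By^*)$ solves the same system with $(Q,G_i,h_i,s_i)$ in place of $(C,F_i,f_i,r_i)$. The solution set is denoted by $\Psi$. One also asks that $x^*$ be a fixed point of a mapping $T$.

With $T_r^F$ denoting the resolvent of a bifunction, put

$$
S_i=T_{r_i}^{F_i}(I-r_if_i),\quad U_i=T_{s_i}^{G_i}(I-s_ih_i),\quad K_C=S_1S_2,\quad K_Q=U_1U_2,
$$

$$
W=I-\gamma B^*(I-K_Q)B,\quad K=K_CW,\quad T_\alpha=(1-\alpha)I+\alpha T,\quad V=T_\alpha K.
$$

Let $x_0,x_1\in C$ and $y_n=x_n+\theta_n(x_n-x_{n-1})$. For constant relaxation $\alpha$, the two algorithms of [4] are the Mann-type iteration

$$
x_{n+1}=Vy_n \tag{M}
$$

and the following inertial form of the shrinking projection method of [5]:

$$
C_1=C,\qquad C_{n+1}=\{z\in C_n:\|Vy_n-z\|\le\|y_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1. \tag{S}
$$

For solvable problems, [4] obtains weak convergence of (M) and strong convergence of (S).

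A problem can have arbitrarily accurate approximate solutions and no exact one. We measure accuracy by

$$
\operatorname{res}(x)=\|x-K_Cx\|+\|Bx-K_QBx\|+\|BS_2x-U_2Bx\|+\|x-Tx\|,
$$

which vanishes exactly when $(x,S_2x)\in\Psi$ and $Tx=x$. The third term is peculiar to the split general system. It compares the second components of the two systems, and neither algorithm evaluates it. Define

$$
\varepsilon(R)=\inf\{\operatorname{res}(w):w\in C,\ \|w\|\le R\}.
$$

For instance, for $q>0$ the split feasibility problem with $C=\{(u,v):u>0,\ v\ge u^{-q}\}$, $B(u,v)=v$ and $Q=\{0\}$ has no solution, but $\varepsilon(R)\sim2R^{-q}$.

We ask how fast $\varepsilon(R)$ must decay for the algorithms to keep working. We take $T$ strictly pseudocontractive with $T(C)\subset C$, which includes $T=I$, and keep the other parameter conditions of [4], including summability of the inertial terms. For positive $\phi$ decreasing to zero, put

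$$
\kappa(t)=\inf_{R\ge1}\{R+t\phi(R)\},\qquad J(n)=\int_{\sqrt n}^{n}\frac{\kappa(t)}{t^{3/2}}\,dt. \tag{1}
$$

Each conclusion below holds for all problems with $\varepsilon(R)\le\phi(R)$ for large $R$, in all Hilbert spaces, exactly under the stated condition.

| Conclusion | Exact condition | $\phi(R)=R^{-1}\log^{-p}(eR)$ |
|---|---|---|
| $\operatorname{res}(x_n)\to0$ for (M) | $J(n)\to0$ | $p>2$ |
| $\operatorname{res}(x_n)\to0$ for (S) | $R\phi(R)\to0$ | $p>0$ |
| $\liminf\operatorname{res}(x_n)=0$ for either | $\liminf R\phi(R)=0$ | $p>0$ |

When the last condition fails, we prove a lower bound for all deterministic methods based on operator evaluations. Thus the shrinking step, which was introduced to force strong convergence, also enlarges the range of unsolvable problems that can be handled. It does so although its iterates then tend to infinity.

The closest earlier results concern the displacement of a composite mapping. Bruck and Reich [6] developed the theory of strongly nonexpansive compositions. Bauschke [7] and Bauschke and Moursi [8] obtained asymptotic regularity without common fixed points, and Kohlenbach [9] and Sipoș [10] gave rates. Such results do not control the separate equations of a system: in Example 4.1, $\|x_n-Vx_n\|\to0$ while the residual can be unbounded. Alwadani et al. [11] constructed difference vectors for projections without cycles. For hybrid and shrinking methods, Solodov and Svaiter [12] and Aoyama, Kohsaka and Takahashi [13] related solvability to boundedness of the iterates. We know of no earlier criterion for the residual of an unbounded shrinking sequence to vanish.

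Several of our tools are classical. The function $\varepsilon$ is analogous to the distance functions of regularization theory [14], and $\kappa$ is a version of Peetre's $K$-functional. Lemma 2.4 is the standard discretization of a concave function from interpolation theory (see [15]). The dyadic averaging in Theorem 3.2 follows the usual proof of the Besov embedding into bounded functions. Inequality (11) is the computation behind Kirszbraun's theorem, and Example 4.3 uses a resisting oracle in the sense of [16].

## 2. Preliminaries

A mapping $f$ is *$\beta$-inverse strongly monotone* ($\beta$-ism) if $\langle fx-fy,x-y\rangle\ge\beta\|fx-fy\|^2$ for all $x,y$. A mapping $T$ is *$\eta$-strictly pseudocontractive*, where $0\le\eta<1$, if

$$
\|Tx-Ty\|^2\le\|x-y\|^2+\eta\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y.
$$

It is *demicontractive* if this is required only for $y\in Fix(T)\ne\emptyset$.

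Except in Example 4.4, a *problem* consists of data satisfying the following assumptions.

**(A1)** The bifunctions $F_i:C\times C\to\mathbb R$ and $G_i:Q\times Q\to\mathbb R$ vanish on the diagonal, are monotone, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second.

**(A2)** The mappings $f_i:H_1\to H_1$ and $h_i:H_2\to H_2$ are $\beta_i$-ism and $\rho_i$-ism. Moreover $0<r_i<2\beta_i$, $0<s_i<2\rho_i$, $\gamma>0$ and $\gamma\|B\|^2<1$.

**(A3)** The mapping $T:H_1\to H_1$ is $\eta$-strictly pseudocontractive, $T(C)\subset C$, and $0<\alpha<1-\eta$.

**Definition 2.1.** A run of (M) or (S) is *admissible* if $0\le\theta_n\le\theta<1$ and the numbers $\pi_n=\|y_n-x_n\|$ are summable. A *gauge* is a nonincreasing function $\phi:[1,\infty)\to(0,\infty)$ tending to zero. The class $\mathcal P(\phi)$ consists of all problems with $\varepsilon(R)\le\phi(R)$ for all sufficiently large $R$.

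The choice $\theta_n=0$ is always admissible. For a gauge, the function $\kappa\ge1$ in (1) is concave and nondecreasing on $(0,\infty)$, and $\kappa(t)/t$ decreases to zero. Since $\kappa(t)\ge\min\{R,t\phi(R)\}$ for every $R\ge1$, we have $\kappa(t)\to\infty$ and

$$
R\le\kappa\big(R/\phi(R)\big)\le2R. \tag{2}
$$

**Lemma 2.2** ([17, 18])**.** *Let $F$ satisfy (A1) on $C$ and let $r>0$. For each $x$ there is a unique $z=T_r^Fx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$, and $T_r^F$ is firmly nonexpansive. Under (A1)–(A3), the mappings $S_i$, $U_i$ and $T_\alpha$ are averaged. Thus, for some $b>0$, each of them satisfies*

$$
\|Nx-Ny\|^2+b\|(I-N)x-(I-N)y\|^2\le\|x-y\|^2.
$$

In particular, $V(H_1)\subset C$. The next lemma shows that $V$ controls the entire residual, including its third term.

**Lemma 2.3.** *For every problem there are a mapping $E$ from $H_1$ to a Hilbert space, a bounded linear operator $\Lambda$ and a constant $c\ge1$ such that*

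$$
I-V=\Lambda E,\qquad c^{-1}\operatorname{res}(x)\le\|Ex\|\le c\operatorname{res}(x), \tag{3}
$$

$$
\|Vx-Vy\|^2+\|Ex-Ey\|^2\le\|x-y\|^2. \tag{4}
$$

*Proof.* Consider the following functions of $x$:

$$
p_2=Bx-U_2Bx,\qquad p_1=U_2Bx-K_QBx,\qquad p=p_1+p_2,
$$

$$
q_2=Wx-S_2Wx,\qquad q_1=S_2Wx-Kx,\qquad q=q_1+q_2,\qquad q_0=Kx-Vx.
$$

Let $\Delta$ denote the difference of the values at two points. Lemma 2.2 gives

$$
2\langle B\Delta x,\Delta p\rangle=\|B\Delta x\|^2-\|B\Delta x-\Delta p\|^2+\|\Delta p\|^2\ge b\sum_{i=1}^2\|\Delta p_i\|^2+\|\Delta p\|^2.
$$

Since $Wx=x-\gamma B^*p$ and $\gamma\|B\|^2<1$, we get $\|\Delta W\|^2\le\|\Delta x\|^2-\gamma b\sum_i\|\Delta p_i\|^2$. Three more applications of Lemma 2.2 yield

$$
\|\Delta V\|^2+\gamma b\sum_{i=1}^2\|\Delta p_i\|^2+b\sum_{i=0}^2\|\Delta q_i\|^2\le\|\Delta x\|^2.
$$

Hence (4) holds when $E$ is a sufficiently small positive multiple of $(p,\,q,\,p_2-Bq_2,\,q_0)$. The identity $x-Vx=\gamma B^*p+q+q_0$ defines $\Lambda$.

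The mappings $I-K_C$, $I-S_2$ and $I-T_\alpha$ are Lipschitz. Therefore

$$
Bx-K_QBx=p,\qquad x-K_Cx=q+O(\|p\|),
$$

$$
BS_2x-U_2Bx=p_2-Bq_2+O(\|p\|),\qquad \alpha(x-Tx)=q_0+O(\|p\|+\|q\|),
$$

with constants independent of $x$. These triangular relations give both bounds in (3). □

Both $V$ and $E$ are nonexpansive by (4). Writing $\epsilon=\|w-Vw\|$ and using $\|Vy-w\|\le\|Vy-Vw\|+\epsilon$, we also obtain

$$
\|Vy-w\|^2-\|y-w\|^2\le-\|Ey-Ew\|^2+2\epsilon\|y-w\|+\epsilon^2. \tag{5}
$$

For a fixed gauge, write $\sigma\prec\sigma'$ if $\kappa(\sigma')\ge2\kappa(\sigma)$ and $\kappa(\sigma')/\sigma'\le\kappa(\sigma)/(2\sigma)$. Call $\Sigma\subset[1,\infty)$ *sparse* if $\sigma\prec\sigma'$ whenever $\sigma<\sigma'$ belong to $\Sigma$. Summing geometric series shows that a sparse set satisfies

$$
\sum_{\sigma\in\Sigma,\ \sigma\le t}\kappa(\sigma)\le2\kappa(t),\qquad
\sum_{\sigma\in\Sigma,\ \sigma>t}\frac{\kappa(\sigma)}{\sigma}\le\frac{2\kappa(t)}t. \tag{6}
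$$

**Lemma 2.4.** *For every $n\ge4$ there is a finite sparse set $\Sigma\subset[\sqrt n,n/2]$ with $J(n)\le16\sum_{\sigma\in\Sigma}\kappa(\sigma)/\sqrt\sigma$.*

*Proof.* Put $\sigma_0=\sqrt n$. As long as possible, let $\sigma_{j+1}$ be the least $\sigma\le n/2$ with $\sigma_j\prec\sigma$. This stops at some $\sigma_m$, and we put $\sigma_{m+1}=n/2$. For each $j\le m$,

$$
\kappa(\sigma_{j+1})\le2\kappa(\sigma_j)\quad\text{or}\quad \frac{\kappa(\sigma_j)}{\sigma_j}\le\frac{2\kappa(\sigma_{j+1})}{\sigma_{j+1}}.
$$

This follows from minimality and continuity if $j<m$, and from the stopping rule if $j=m$. The monotonicity of $\kappa(t)$ and $\kappa(t)/t$ now gives

$$
\kappa(t)\le2\sum_{j=0}^{m+1}\kappa(\sigma_j)\min\{1,t/\sigma_j\}\qquad(\sqrt n\le t\le n).
$$

Since $\int_0^\infty\min\{1,t/\sigma\}t^{-3/2}dt=4/\sqrt\sigma$, we obtain $J(n)\le8\sum_{j=0}^{m+1}\kappa(\sigma_j)/\sqrt{\sigma_j}$. One of the sparse sets $\{\sigma_0,\dots,\sigma_m\}$ and $\{\sigma_{m+1}\}$ carries at least half of this sum. □

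## 3. Main Results

This section states the three criteria and proves their sufficiency. The constructions that prove necessity are in Section 4. We begin with a fixed point characterization that does not presuppose a solution.

**Lemma 3.1.** *Assume (A1)–(A3) and $\liminf R\varepsilon(R)=0$. For each $a>0$ there are arbitrarily large $R$ and points $w\in C$ with $\|w\|\le R$ such that*

$$
\|Vy-w\|^2\le\|y-w\|^2-a^2/2\quad\text{whenever }\|Ey\|\ge a\text{ and }\|y-w\|\le4R. \tag{7}
$$

*Consequently, $Vx=x$ if and only if $\operatorname{res}(x)=0$.*

*Proof.* Choose $R_k\to\infty$ and $w_k\in C$ with $\|w_k\|\le R_k$ and $R_k\operatorname{res}(w_k)\to0$. By (3), $Ew_k\to0$ and $R_k\|w_k-Vw_k\|\to0$. Hence (5) gives (7) for large $k$. If $Vx=x$ and $Ex\neq0$, then (7) with $y=x$ and $a=\|Ex\|$ is contradictory. The converse follows from (3). □

**Theorem 3.2.** *Let $\phi$ be a gauge. Under (A1)–(A3), every admissible run of (M) on every problem in $\mathcal P(\phi)$ satisfies $\operatorname{res}(x_n)\to0$ if and only if $J(n)\to0$.*

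*Moreover, for every gauge, every problem in $\mathcal P(\phi)$ and every $z_0\in H_1$,*

$$
\operatorname{res}(V^nz_0)=O(J(n)).
$$

*This order is attained along a subsequence by a problem in $\mathcal P(\phi)$ with $H_1=\ell^2$, affine $f_1,f_2$ and $T=I$.*

*Proof.* Let $z_n=V^nz_0$. The constants implied by $\lesssim$ may depend on the problem, $\phi$ and $z_0$.

By (1), (3) and $\kappa\ge1$, for every $n\ge1$ there is a point $w$ with

$$
\|z_0-w\|+n\|Ew\|+n\|w-Vw\|\lesssim\kappa(n).
$$

For $k\le n$ we have $\|z_k-w\|\le\|z_0-w\|+k\|w-Vw\|\lesssim\kappa(n)$. Using this and summing (5) along the orbit, we get

$$
\|z_n-z_0\|\lesssim\kappa(n),\qquad\sum_{m<n}\|Ez_m\|^2\lesssim\kappa(n)^2. \tag{8}
$$

Summing (4) over the pairs $(z_{m+k},z_m)$ gives, for $k\ge1$,

$$
\sum_{m\ge n}\|Ez_{m+k}-Ez_m\|^2\le\|z_{n+k}-z_n\|^2\le\|z_k-z_0\|^2\lesssim\kappa(k)^2. \tag{9}
$$

Next we estimate the steps $v_m=z_m-z_{m+1}=\Lambda Ez_m$. Their norms are nonincreasing, and

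$$
v_m=\frac{z_m-z_{m+k}}k+\frac1k\sum_{j=0}^{k-1}\Lambda(Ez_m-Ez_{m+j}).
$$

Take the $\ell^2$ norm over $0\le m<n$ and apply (9). This gives $\sqrt n\|v_n\|\lesssim\sqrt n\,\kappa(k)/k+\kappa(k)$. The choice $k=\lceil\sqrt n\rceil$ yields the first bound below, and the second follows from it and (9):

$$
\|v_n\|\lesssim\frac{\kappa(\sqrt n)}{\sqrt n},\qquad
\|z_{n+k}-z_n\|\lesssim\min\Big\{\frac{k\,\kappa(\sqrt n)}{\sqrt n},\ \kappa(k)\Big\}. \tag{10}
$$

Fix $n\ge16$ and put $A_k=k^{-1}\sum_{m=n}^{n+k-1}Ez_m$. By (9) and the Cauchy–Schwarz inequality,

$$
\|A_{2k}-A_k\|\le\frac{\|z_{n+k}-z_n\|}{2\sqrt k}.
$$

If $l$ is the largest power of two not exceeding $n$, then (8) gives $\|A_l\|\lesssim\kappa(l)/\sqrt l$. Telescoping from $A_1=Ez_n$ to $A_l$ and using (10), we obtain

$$
\|Ez_n\|\lesssim\frac{\kappa(\sqrt n)}{n^{1/4}}+\sum_{\sqrt n\le2^j\le n}\frac{\kappa(2^j)}{2^{j/2}}\lesssim J(n).
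$$

The last inequality holds because $\kappa(t)/\sqrt t$ varies by at most a factor $\sqrt2$ on any interval $[t,2t]$. This proves the rate.

For an admissible run, nonexpansiveness gives $\|x_{N+n}-V^nx_N\|\le\sum_{k\ge N}\pi_k$. If $J(n)\to0$, it follows that $\limsup\|Ex_n\|\le\sum_{k\ge N}\pi_k$ for every $N$. Hence $\operatorname{res}(x_n)\to0$.

Necessity and attainment of the rate are proved in Example 4.1. □

The shrinking algorithm needs a different argument, because its iterates are not an orbit of a fixed mapping. We show that the cuts supporting $x_{n+1}$ come, on average, from nearby points with small residual.

**Theorem 3.3.** *Under (A1)–(A3), algorithm (S) is always well defined. For a gauge $\phi$, every admissible run of (S) on every problem in $\mathcal P(\phi)$ satisfies $\operatorname{res}(x_n)\to0$ if and only if $R\phi(R)\to0$. The condition is already necessary for $H_1=\mathbb R^2$ and $T=I$.*

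*Proof.* **Step 1: the sets $C_n$ are nonempty.** For $1\le j\le n$, put

$$
t_j=Vy_j\in C,\qquad g_j(z)=\|t_j-z\|^2-\|y_j-z\|^2.
$$

Each $g_j$ is affine. For a probability vector $\lambda=(\lambda_1,\dots,\lambda_n)$, write $\bar y$, $\bar t$ and $\bar g$ for the corresponding averages. The variance identity and (4) give

$$
\begin{aligned}
\bar g(\bar t)&=-\|\bar y-\bar t\|^2-\frac12\sum_{i,j}\lambda_i\lambda_j\big(\|y_i-y_j\|^2-\|t_i-t_j\|^2\big)\\
&\le-\|\bar y-\bar t\|^2-\frac12\sum_{i,j}\lambda_i\lambda_j\|Ey_i-Ey_j\|^2\le0.
\end{aligned} \tag{11}
$$

By the minimax theorem for the matrix $(g_j(t_i))$, some $z\in\operatorname{conv}\{t_1,\dots,t_n\}\subset C$ satisfies $\max_jg_j(z)\le\max_\lambda\bar g(\bar t)\le0$. Thus $C_{n+1}$ is nonempty, closed and convex.

If $\bar g(\bar t)=0$, then $\bar y=\bar t$, and the vectors $y_j-t_j=\Lambda Ey_j$ coincide on the support of $\lambda$. They therefore vanish there. So if $V$ has no fixed point, then $\max_\lambda\bar g(\bar t)<0$, and the constraints $g_j\le0$ have a Slater point in $C$.

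**Step 2: bounded runs.** Assume now that $R\varepsilon(R)\to0$. This condition and the properties in Lemma 2.3 are unaffected by moving the origin, so we take $x_1=0$. The projection inequality gives

$$
\|x_m-x_n\|^2\le\|x_m\|^2-\|x_n\|^2\qquad(m\ge n\ge1). \tag{12}
$$

If $\{x_n\}$ is bounded, it therefore converges to some $x^*$. Then $y_n\to x^*$ and $\|Vy_n-x_{n+1}\|\le\|y_n-x_{n+1}\|\to0$. Hence $Vx^*=x^*$, and Lemma 3.1 gives $\operatorname{res}(x_n)\to0$.

It remains to treat the case $\|x_n\|\to\infty$. Then $V$ has no fixed point, since a fixed point would lie in every $C_n$.

**Step 3: the supporting cuts.** Let $n$ be large and write $x=x_{n+1}$. This point minimizes $\|z\|^2$ over $C$ subject to $g_1,\dots,g_n\le0$. By Slater's condition, Lagrange multipliers exist. They do not all vanish, because $0\in C$ and $x\ne0$.

After normalization, we obtain $\mu>0$ and a probability vector $\lambda$, both depending on $n$, such that $\bar g(x)=0$ and $x$ minimizes $\mu\|z\|^2+\bar g(z)$ over $C$. The first-order condition is

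$$
2\mu\langle x,x-z\rangle\le\bar g(z)\qquad(z\in C). \tag{13}
$$

We apply it twice.

First choose $w=w_n\in C$ with $\|w\|\le\|x\|/2$ and $\|x\|\operatorname{res}(w)\to0$ as $n\to\infty$. For large $n$ we have $\|y_j\|\le3\|x\|$ for all $j\le n$. With $\epsilon=\|w-Vw\|$, inequalities (13) and (5) give

$$
\mu\|x\|^2+\sum_j\lambda_j\|Ey_j-Ew\|^2\le7\epsilon\|x\|+\epsilon^2\longrightarrow0. \tag{14}
$$

Then take $z=\bar t$. By (13) and (11),

$$
2\mu\langle x,x-\bar y\rangle\le2\mu\langle x,\bar t-\bar y\rangle-\|\bar t-\bar y\|^2\le\mu^2\|x\|^2.
$$

Divide by $\mu$ and use $2\langle x,x-y_j\rangle=\|x-y_j\|^2+\|x\|^2-\|y_j\|^2$. Writing $b_j=\|y_j\|^2-\|x_j\|^2$, we conclude from (14) that

$$
\sum_j\lambda_j\|x_{n+1}-y_j\|^2+\sum_j\lambda_j\big(\|x_{n+1}\|^2-\|x_j\|^2\big)\le\sum_j\lambda_jb_j+o(1). \tag{15}
$$

Every term on the left is nonnegative.

**Step 4: the inertial terms.** For $j\ge2$, put $\delta_j=\|x_j\|^2-\|x_{j-1}\|^2$, and let $\vartheta=(1+\theta)/2<1$. By (12),

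$$
0\le b_j=\theta_j\delta_j+\theta_j(1+\theta_j)\|x_j-x_{j-1}\|^2
\le\theta\delta_j+2\pi_j\sqrt{\delta_j}
\le\vartheta\delta_j+\frac{2\pi_j^2}{1-\theta}. \tag{16}
$$

The left side of (15) is at least $\delta_{n+1}$. Hence $b_{n+1}\le\vartheta\max_{j\le n}b_j+1$ for large $n$, so $\{b_j\}$ is bounded.

The left side of (15) is then bounded as well. Since $\|x_{n+1}\|\to\infty$, for each fixed $j$ the weight $\lambda_j$ tends to zero as $n\to\infty$. With $b^*=\limsup b_j$, the right side of (15) therefore has upper limit at most $b^*$. Thus $\limsup\delta_n\le b^*$, and (16) gives $b^*\le\vartheta b^*$. Hence $b^*=0$.

Now (15) shows that $\sum_j\lambda_j\|x_{n+1}-y_j\|^2\to0$. Since $E$ is nonexpansive, this and (14) imply

$$
\|Ex_{n+1}\|\le\sum_j\lambda_j\|x_{n+1}-y_j\|+\sum_j\lambda_j\|Ey_j-Ew_n\|+\|Ew_n\|\longrightarrow0.
$$

This proves sufficiency. Necessity is proved in Example 4.2. □

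For the next result, a *deterministic method* knows all the data except $f_1$. It produces points $z_1,z_2,\dots$, each determined by the known data and the values of $f_1$ at the preceding points. Its outputs are counted among these points.

**Theorem 3.4.** *Let $\phi$ be a gauge, and fix one of the algorithms (M) and (S). Under (A1)–(A3), every admissible run on every problem in $\mathcal P(\phi)$ satisfies $\liminf\operatorname{res}(x_n)=0$ if and only if $\liminf R\phi(R)=0$.*

*If this condition fails, there is $a>0$, depending only on $\phi$, with the following property. For every deterministic method on an infinite-dimensional space $H_1$ and every $N$, some problem satisfies*

$$
\varepsilon(R)\le\phi(R)\quad(R\ge1),\qquad\operatorname{res}(z_n)\ge a/2\quad(n\le N).
$$

*If $H_1$ is nonseparable, a single problem serves for all $n$.*

*Proof.* Suppose that $\liminf R\phi(R)=0$ but $\liminf\operatorname{res}(x_n)>0$. Since $\pi_n\to0$, there are $a>0$ and $N$ with $\|Ey_n\|\ge a$ for $n\ge N$.

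For (M), take $R\ge\|x_N\|+\sum_n\pi_n$ and $w$ as in Lemma 3.1. Induction using (7) gives, for all $n\ge N$,

$$
\|y_n-w\|\le2R,\qquad\|x_{n+1}-w\|\le\|x_n-w\|+\pi_n-\frac{a^2}{8R}.
$$

Summing gives a contradiction.

For (S), take $x_1=0$. The treatment of bounded runs in Step 2 above needs only Lemma 3.1, so the run must be unbounded. Then $V$ has no fixed point, so $Ey_n\ne0$ for every $n$. After decreasing $a$, we have $\|Ey_n\|\ge a$ for all $n$. Take $R\ge\|x_0\|$ and $w\in C_1$ as in Lemma 3.1. If $w\in C_n$, then $\|x_n\|,\|x_{n-1}\|\le R$ and $\|y_n-w\|\le4R$, so $w\in C_{n+1}$ by (7). The run is therefore bounded, a contradiction.

The remaining assertions are proved in Example 4.3. □

The three conditions are nested. Indeed, $J(n)\to0$ implies $\kappa(t)=o(\sqrt t)$, which by (2) implies $R\phi(R)\to0$. The next corollary separates the two algorithms.

**Corollary 3.5.** *Let $\phi(R)=R^{-1}\log^{-p}(eR)$ with $p\ge0$. Under (A1)–(A3), all admissible runs on $\mathcal P(\phi)$ have vanishing residual exactly when $p>2$ for (M), and exactly when $p>0$ for (S).*

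*For $0<p<2$, there is a problem in $\mathcal P(\phi)$, with affine $f_1,f_2$ on $\ell^2$ and $T=I$, on which every admissible run of (S) has vanishing residual and every admissible run of (M) has unbounded residual.*

*Proof.* By (2), $\kappa(t)\asymp\sqrt t\,(\log t)^{-p/2}$ as $t\to\infty$. Hence $J(n)\asymp(\log n)^{1-p/2}$. Apply Theorems 3.2 and 3.3 and inequality (19) below. □

## 4. Examples

In all examples we take

$$
C=H_1,\quad Q=H_2=\mathbb R,\quad F_i=G_i=0,\quad h_i=0,\quad r_i=s_i=1,\quad\|B\|=1,\quad\gamma=\tfrac12,
$$

and $f_1,f_2$ are $1$-ism. Then $S_i=I-f_i$, $U_i=I$ and $K=S_1S_2$. In the first three examples $T=I$, so

$$
V=S_1S_2,\qquad\operatorname{res}(x)=\|x-Vx\|+|Bf_2(x)|. \tag{17}
$$

Recall that $(I-L)/2$ is $1$-ism whenever $L$ is nonexpansive.

**Example 4.1 (sharpness for (M)).** Fix a gauge $\phi$. Choose integers $n_k\ge4$ tending to infinity with $J(n_k)\to\limsup J(n)\in[0,\infty]$. Since $\kappa(t)\to\infty$ and $\kappa(t)/t\to0$, we may pass to a subsequence with $n_k/2\prec\sqrt{n_{k+1}}$. Let $\Sigma_k$ be the set given by Lemma 2.4 for $n_k$. Then $\Sigma=\bigcup_k\Sigma_k$ is sparse.

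Let $H_1=\ell^2(\{0,1,\dots\})$ with basis $e_0,e_1,\dots$, and let $(Lx)(i)=x(i+1)$. For $\sigma\in\Sigma_k$, define the tent

$$
\tau_\sigma(i)=\frac{\kappa(\sigma)}{\sqrt\sigma}\Big(1-\frac{|i-(n_k+1)/2|}{\sigma}\Big)_+.
$$

The last factor has at most $3\sigma$ nonzero entries, increments at most $1/\sigma$, and total variation at most $2$. Also $\sigma\le n_k/2$. Hence

$$
\tau_\sigma(0)=0,\qquad\|\tau_\sigma\|\le2\kappa(\sigma),\qquad\|(I-L)\tau_\sigma\|\le2\kappa(\sigma)/\sigma.
$$

By (6), the last norms are summable. So $\xi=\frac18\sum_{\sigma\in\Sigma}\tau_\sigma$ converges coordinatewise and $(I-L)\xi\in\ell^2$. We do not need $\xi\in\ell^2$. Put

$$
f_1(x)=\tfrac12(I-L)(x+\xi),\qquad f_2(x)=x(0)e_0,\qquad Bx=x(0).
$$

*The problem belongs to $\mathcal P(\phi)$.* Given $R\ge1$, let $t=R/\phi(R)$ and $w=-\frac18\sum_{\sigma\le t}\tau_\sigma$. Then $w(0)=0$, and (2), (6) and (17) give

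$$
\|w\|\le\frac{\kappa(t)}2\le R,\qquad
\operatorname{res}(w)=\frac12\|(I-L)(w+\xi)\|\le\frac{\kappa(t)}{4t}\le\phi(R).
$$

*The orbit of zero.* The sequences $\zeta_n=V^n0+\xi$ satisfy $\zeta_0=\xi$ and

$$
\zeta_{n+1}(0)=\tfrac12\zeta_n(1),\qquad\zeta_{n+1}(i)=\tfrac12\big(\zeta_n(i)+\zeta_n(i+1)\big)\quad(i\ge1).
$$

Thus $(V^n0)(0)=\frac12\mathbb E\,\xi(1+X)$, where $X$ is binomial with parameters $n-1$ and $\frac12$. The variable $1+X$ has mean $(n+1)/2$ and mean absolute deviation at most $\sqrt n/2$. For $n=n_k$ and $\sigma\in\Sigma_k$, it follows that $\mathbb E\,\tau_\sigma(1+X)\ge\kappa(\sigma)/(2\sqrt\sigma)$. All tents are nonnegative, so

$$
\operatorname{res}(V^{n_k}0)\ge(V^{n_k}0)(0)\ge\frac1{32}\sum_{\sigma\in\Sigma_k}\frac{\kappa(\sigma)}{\sqrt\sigma}\ge\frac{J(n_k)}{512}. \tag{18}
$$

*Arbitrary admissible runs.* The linear part $M$ of $V$ has norm at most one, with $Me_0=0$ and $Me_i=(e_i+e_{i-1})/2$ for $i\ge1$. On each invariant subspace $\operatorname{span}\{e_0,\dots,e_i\}$ its spectral radius is at most $\frac12$. Hence $M^nx\to0$ for every $x\in\ell^2$. By dominated convergence, every admissible run of (M) satisfies

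$$
x_{n+1}-V^n0=M^nx_1+\sum_{j=1}^nM^{n+1-j}(y_j-x_j)\longrightarrow0.
$$

Together with (18), this gives

$$
\limsup_n\operatorname{res}(x_n)\ge\frac1{512}\limsup_nJ(n). \tag{19}
$$

This completes the proof of Theorem 3.2. Note that $\|x_n-Vx_n\|\to0$ by (10), so only the coupling term $\|BS_2x_n-U_2Bx_n\|$ can fail to vanish.

**Example 4.2 (sharpness for (S)).** Suppose that $\limsup R\phi(R)>0$. Choose $a\in(0,1]$ and radii with

$$
R_1\ge8,\qquad R_{k+1}\ge2R_k,\qquad R_k\phi(R_k)\ge32a^2.
$$

Let $\omega:\mathbb R\to[0,a]$ be the symmetric tent of height $a$ on each interval $[R_k/2,R_k]$, and zero elsewhere. Then $|\omega'|\le\frac12$, and the integral of $(\omega')^2$ over the $k$th interval is $8a^2/R_k$. The function $\psi(u)=2\int_u^\infty(\omega')^2$ is positive, nonincreasing and tends to zero. On $H_1=\mathbb R^2$, put

$$
f_1(u,v)=(0,v),\qquad f_2(u,v)=\big(-\psi(u),\ v/2-\omega(u)\big),\qquad B(u,v)=v.
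$$

To check that $f_2$ is $1$-ism, take two points with first coordinates $u$ and $u+\ell$, where $\ell\ge0$, and put $A=\int_u^{u+\ell}(\omega')^2$. Then $4A\le\ell$ and $(\Delta\omega)^2\le A\ell$. Therefore

$$
\langle\Delta f_2,\Delta x\rangle-\|\Delta f_2\|^2=2A\ell-4A^2-(\Delta\omega)^2+\tfrac14(\Delta v)^2\ge0.
$$

Here $V(u,v)=(u+\psi(u),0)$ and $\operatorname{res}(u,0)=\psi(u)+\omega(u)$. For $R_{k-1}\le R\le R_k$, the point $(R_{k-1},0)$ shows that

$$
\varepsilon(R)\le16a^2\sum_{j\ge k}R_j^{-1}\le32a^2/R_k\le\phi(R).
$$

So the problem belongs to $\mathcal P(\phi)$.

Consider any admissible run of (S) from $x_0=x_1=0$. By induction, all cuts are half-planes with vertical boundary, and $x_n=(u_n,0)$ with

$$
u_{n+1}=u_n+\pi_n+\tfrac12\psi(u_n+\pi_n).
$$

Hence $u_n\to\infty$ and $u_{n+1}-u_n\to0$. The iterates cross the tents with vanishing steps, so $\limsup\operatorname{res}(x_n)=a>0$. This completes the proof of Theorem 3.3.

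**Example 4.3 (a barrier for all deterministic methods).** Suppose that $\liminf R\phi(R)>0$. Choose $a\in(0,1]$ with $a^2\le\inf_{R\ge1}R\phi(R)$. For an orthonormal sequence $e_0,e_1,\dots$ in $H_1$, put

$$
Lx=\sum_{k\ge0}\langle x,e_{k+1}\rangle e_k,\qquad Bx=\langle x,e_0\rangle,\qquad f_1=\tfrac12(I-L),\qquad f_2(x)=(Bx-a)e_0.
$$

The point $w=a\sum_{k=0}^{m-1}(1-k/m)e_k$ satisfies $\|w\|\le a\sqrt m$ and $\operatorname{res}(w)=a/(2\sqrt m)$. Taking $m=\lfloor R^2/a^2\rfloor$ gives $\varepsilon(R)\le a^2/R\le\phi(R)$ for all $R\ge1$.

If $x$ is orthogonal to $e_1,e_2,\dots$, then $f_1(x)=x/2$ and $BVx=a/2$. Hence

$$
\operatorname{res}(x)\ge|Bx-a/2|+|Bx-a|\ge a/2. \tag{20}
$$

Both (M) and (S), started at zero, remain in $\mathbb Re_0$. So (20) holds for all their iterates.

Now fix $e_0$ and run any deterministic method, answering each query $x$ with $x/2$. Afterwards choose $e_1,e_2,\dots$ orthogonal to $e_0,z_1,\dots,z_N$. The answers agree with the resulting mapping $f_1$, and (20) applies to $z_1,\dots,z_N$. In a nonseparable space, the vectors $e_k$, $k\ge1$, can be chosen orthogonal to the entire sequence $\{z_n\}$. This completes the proof of Theorem 3.4.

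In this example $(a/2)e_0\in Fix(K)\cap Fix(T)$. However, $\Psi=\emptyset$, since a solution would satisfy $Bx=a$ and $Lx=x$. Thus the hypothesis $Fix(K)\cap Fix(T)\ne\emptyset$ of [4, Theorems 3.2 and 3.3] does not by itself make the limit a solution. The proof of [4, Lemma 3.1] also uses a point of $\Psi$. Under (A1)–(A3), our Lemma 3.1 shows that $\liminf R\varepsilon(R)=0$ is enough, and this example shows that $\varepsilon(R)=O(1/R)$ is not.

**Example 4.4 (demicontractive mappings).** If $T$ is merely demicontractive, as in [4], then no gauge guarantees a vanishing residual for (M). This is so even when the approximate solutions are exact fixed points of $T$.

Given $\phi$, put $\psi(u)=\int_u^{u+1}\min\{1,\phi(\max\{1,2t\})\}\,dt$. This function takes values in $(0,1]$, is nonincreasing and is $1$-Lipschitz. On $\mathbb R^2$, let $f_1(u,v)=(-\psi(u),0)$, $f_2=0$, $B(u,v)=v$ and

$$
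T(u,v)=(u,v)-\tfrac12\lambda(u,v)(u-v)(1,-1),\qquad
\lambda(u,v)=\begin{cases}\psi(u),&0\le u-v<1,\\2,&\text{otherwise.}\end{cases}
$$

The set $Fix(T)$ is the diagonal. The mapping $T$ is quasi-nonexpansive because $0<\lambda\le2$. Also $I-T$ is demiclosed at zero, as [4] requires, because $\lambda$ is locally bounded away from zero. For $R\ge1$, the point $(R/2,R/2)\in Fix(T)$ has residual $\psi(R/2)\le\phi(R)$.

Run (M) with $\alpha=\frac34$ and $\theta_n=0$. Write $x_n=(u_n,v_n)$, $d_n=u_n-v_n$ and $d_n'=d_n+\psi(u_n)$. Then

$$
d_{n+1}=\big(1-\tfrac34\lambda(Kx_n)\big)d_n',\qquad u_{n+1}+v_{n+1}=u_n+v_n+\psi(u_n).
$$

Suppose that $d_n'<1$ for all large $n$. Then eventually $d_n\ge0$, so $0\le d_n'<1$ and $d_{n+1}\ge d_n+\psi(u_n)/4$. Hence $\sum\psi(u_n)<\infty$. Both $d_n$ and $u_n+v_n$ are then bounded, so $\inf\psi(u_n)>0$, a contradiction.

Thus $d_n'\ge1$ infinitely often. At each such index, $d_{n+1}\le-\frac12$ and $\operatorname{res}(x_{n+1})\ge\|x_{n+1}-Tx_{n+1}\|\ge1/\sqrt2$.

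## 5. Conclusion

Under (A1)–(A3) and summable inertia, we have found the exact decay conditions under which approximate solvability can replace solvability in the two algorithms of [4]. The shrinking algorithm has vanishing residual whenever $\varepsilon(R)=o(1/R)$, and no deterministic method based on operator evaluations has a guarantee at the order $1/R$. On the scale $R^{-1}\log^{-p}(eR)$, the Mann-type algorithm needs $p>2$, and for merely demicontractive mappings no gauge suffices for it.

We have not determined the criterion for (M) in a fixed finite dimension, the criteria for varying relaxation parameters, or the behaviour of (S) for demicontractive mappings.
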